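\documentclass[10pt, journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{An Elementary Proof of the Optimal Unentangled Tradeoff for Joint Communication and Instantaneous Detection over IDE Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao and Jafar determined the optimal tradeoff between communication rate and instantaneous detection error over identity-depolarizing-erasure (IDE) channels with an i.i.d.\ binary state, for protocols whose shared resource is separable across both space and time. Their proof passes through a general outer bound and an auxiliary region, and it invokes Fano's inequality, the Holevo bound, strong subadditivity, Helstrom's formula and the channel coding theorem. This work gives a short proof of the same theorem that needs none of these. The converse compares all codewords with one product state, chosen to be flat on the decision regions of the best detectors. Two scalar inequalities bound the number of messages in terms of that state, and the bound evaluates exactly to the rate expression in the theorem. A single random code proves achievability. The same code gives the inner bounds of Yao and Jafar for perfect and for depolarized entanglement assistance.
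\end{abstract}

\section{Introduction} \label{sec:introduction}
A receiver may want two things from a quantum signal: the message that it carries, and the state of the channel that it crossed. Shared entanglement can help with either task, as quantum illumination \cite{lloyd} and entanglement-assisted coding \cite{superdense,bsst} show. Performing both tasks with one signal has been studied for a fixed unknown channel, where sensing is judged by an error exponent \cite{wang,oskouei}. Classically, it has also been studied for an i.i.d.\ state and a sensor that is not told the message \cite{jiao}.

Yao and Jafar \cite{YJ} introduced \emph{joint communication and instantaneous detection} (JCID). Here a binary channel state is redrawn in every slot, and the receiver must guess it at once, while decoding may wait until the block ends. Their main theorem \cite[Thm.~2]{YJ} gives the exact region of rates and detection errors attainable without entanglement over identity-depolarizing-erasure (IDE) channels. They demonstrate the value of entanglement by comparing this region with two inner bounds based on superdense coding \cite[Thms.~3 and 5]{YJ}.

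The proof in \cite{YJ}, which is the only one that we know of, has three stages. An outer bound for general channels is derived from Fano's inequality, the Holevo bound \cite{holevo}, subadditivity and strong subadditivity of entropy, Helstrom's formula \cite{helstrom} and properties of the trace norm. This bound is evaluated for IDE channels as an auxiliary region $\mathfrak{R}_2$, which is then achieved by the channel coding theorem and randomly interleaved time-sharing. Finally, a threshold and concavity argument identifies $\mathfrak{R}_2$ with the region $\mathfrak{R}_1$ of the theorem.

The proof given here is simpler in three ways. First, it uses no entropy inequality. The number of messages is bounded in terms of an arbitrary reference state by means of $\log x\leq x$ and $|f+g|^2\leq 2|f|^2+2|g|^2$ (Lemma~\ref{lem:decoding}). Second, it needs no intermediate region. We let the detection problem choose the reference state (Lemma~\ref{lem:detection}), and the resulting bound is \emph{equal} to the rate expression in $\mathfrak{R}_1$, summed over the slots. Third, time-sharing is built into one random code, which is analyzed directly and serves all three achievability statements. What is taken for granted is finite-dimensional linear algebra, Markov's inequality, the weak law of large numbers, and compactness of the convex hull of a compact planar set.

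The ingredients have precedents. The closest in technique is the work of Nussbaum and Szko{\l}a \cite{NS}, from which we borrow the splitting of an overlap of eigenvectors according to the outcome of a test; see also \cite{nagaoka,LVK}. Reference states in channel converses are standard \cite{HN}, and Dalai \cite{dalai} combined the two devices to prove a sphere-packing bound. As an inequality, Lemma~\ref{lem:decoding} is a weakened form of the Fano--Holevo bound. Its use here is that, at the cost of constants which do not affect the region, it follows from the splitting in a few lines. Winter \cite{winter} also proved a coding converse without the Holevo bound, using types, typical projectors and gentle measurement, none of which is needed below. Averaging a distribution over two decision regions appears in \cite[App.~A]{YJ}, where it serves to compare $\mathfrak{R}_1$ with $\mathfrak{R}_2$; we use it to build the reference state. The signals, the shared codebook and the detector in our scheme are also those of \cite{YJ}. We combine them with coded time-sharing \cite{HK} and Shannon's likelihood-ratio analysis \cite{shannon}.

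The results proved here are those of \cite{YJ} for IDE channels: the exact unentangled region (Theorem~\ref{thm:unentangled}), and the inner bounds with perfect (Theorem~\ref{thm:entangled}) and depolarized (Theorem~\ref{thm:unreliable}) entanglement. All parameter values and all boundary points are covered. The contribution is the proof.

\vspace{0.2cm}
\noindent {\it Notation:} We write $[n]=\{1,\dots,n\}$ and $[0:n]=\{0,\dots,n\}$. Logarithms are to base $2$, and $0\log 0=0$. ${\sf H}(p)$ is the Shannon entropy of a probability mass function (pmf) $p$, and $p(C)$ is the mass of a set $C$. $\mathcal{H}_d$ is a Hilbert space of dimension $d$, and $I_d$, or $I$, is the identity. All systems are finite-dimensional. The logarithm of a state is taken on its support. For states with $\supp\omega\subseteq\supp\tau$ we abbreviate ${\sf D}(\omega\Vert\tau)\triangleq\Tr[\omega(\log\omega-\log\tau)]$.

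\section{Joint Communication and Instantaneous Detection (JCID)} \label{sec:problem}
We use the model of \cite{YJ}. Two quantum channels $\mathcal{N}^{(1)},\mathcal{N}^{(2)}$ have input space $\mathcal{H}_d$ and a common output space. Slot $t$ uses $\mathcal{N}^{(S_t)}$, where the $S_t$ are i.i.d.\ with $\Pr(S_t=s)=\theta_s$ and are given to neither party. Put $\mathcal{N}\triangleq\theta_1\mathcal{N}^{(1)}+\theta_2\mathcal{N}^{(2)}$.

A protocol with $M$ messages and $T$ slots starts from a state $\rho$ of systems $A_1B_1\cdots A_TB_T$. The transmitter holds the $A_t$ and the receiver holds the $B_t$. The message $W$ is uniform on $[M]$, and the message, the channel states and the shared systems are independent. In slot $t$ the transmitter applies an encoding channel $\mathcal{E}_t^{(W)}$ to $A_t$ and sends the result. The receiver applies an instrument, the same in every slot, to the channel output and $B_t$. This yields a guess $\hat{S}_t\in\{1,2\}$ and a residual system. After slot $T$, a POVM on all guesses and residual systems yields $\hat{W}\in[M]$.

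\begin{definition}[Unentangled protocols] \label{def:unentangled}
A protocol is unentangled if, for some random variable $Z$ with finitely many values,
\begin{align} \label{eq:separable}
\rho=\sum_z \Pr(Z=z)\bigotimes_{t\in[T]}\big(\rho_{A_t\mid z}\otimes\rho_{B_t\mid z}\big).
\end{align}
In particular, common randomness is allowed. An entangled protocol may use any $\rho$.
\end{definition}

\subsection{Performance metrics}
Fix weights $\pi_1,\pi_2\in(0,1)$ with sum $1$, and let
\begin{align}
P_{\sf c}&\triangleq\max_{w\in[M]}\Pr(\hat{W}\neq w\mid W=w),\\
P_{\sf d}^t&\triangleq\sum_{s\in\{1,2\}}\pi_s\Pr(\hat{S}_t\neq s\mid S_t=s),
\end{align}
and $P_{\sf d}\triangleq\max_{t\in[T]}P_{\sf d}^t$. A pair $(R,P_{\sf e})$ is achievable if, for each $\epsilon>0$, some protocol satisfies
\begin{align} \label{eq:achievable}
(\log M)/T\geq R-\epsilon,\quad P_{\sf c}\leq\epsilon,\quad P_{\sf d}\leq P_{\sf e}.
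\end{align}
The achievable pairs form the region $\mathfrak{R}_u^*$ for unentangled protocols, and $\mathfrak{R}_e^*$ for entangled protocols.

\subsection{Identity-Depolarizing-Erasure (IDE) Channels}
The output space of an IDE channel is $\mathcal{H}_d\oplus\mathbb{C}\ket{0}$, where $\ket{0}$ marks an erasure. For $s\in\{1,2\}$ and an input state $\sigma$,
\begin{align} \label{eq:IDE}
\mathcal{N}^{(s)}(\sigma)=\big(\alpha_s\sigma+\beta_sI_d/d\big)\oplus\gamma_s\ket{0}\!\bra{0},
\end{align}
where $\alpha_s,\beta_s,\gamma_s\geq0$ have sum $1$. The channel $\mathcal{N}$ has the same form, with $\bar{\alpha}\triangleq\theta_1\alpha_1+\theta_2\alpha_2$ and with $\bar{\beta},\bar{\gamma}$ defined likewise.

\subsection{Useful definitions for IDE Channels}
The \emph{classical} IDE channel with $D$ inputs sends a pmf $p$ on $[D]$ to the pmf $K_sp$ on $[0:D]$ given by
\begin{align} \label{eq:classical}
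K_sp(y)\triangleq\begin{cases}\alpha_sp(y)+\beta_s/D,&y\in[D],\\ \gamma_s,&y=0.\end{cases}
\end{align}
Let $K\triangleq\theta_1K_1+\theta_2K_2$, with transition probabilities $K(y\mid x)$. Every row $K(\cdot\mid x)$ has the same entropy,
\begin{align} \label{eq:h0}
h_0\triangleq{\sf H}\big([\bar{\gamma},\ \bar{\alpha}+\bar{\beta}/D,\ \bar{\beta}/D,\dots,\bar{\beta}/D]\big).
\end{align}
Define the rate and the detection error of $p$ as
\begin{align}
r(p)&\triangleq{\sf H}(Kp)-h_0,\\
e(p)&\triangleq\sum_{y\in[0:D]}\min_{s\in\{1,2\}}\pi_sK_sp(y).
\end{align}
Let $\mathcal{P}(D)$ be the set of pmfs on $[D]$ that take at most two distinct values. Suppressing the fixed $\theta_s$ and $\pi_s$, define
\begin{align} \label{eq:R1}
\mathfrak{R}_1(D,\alpha,\beta,\gamma)\triangleq\conv\left\{\begin{array}{l}(R,P_{\sf e})\colon\exists p\in\mathcal{P}(D),\\ R\leq r(p),\ P_{\sf e}\geq e(p)\end{array}\right\}.
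\end{align}
This region is closed. Indeed, $\mathcal{P}(D)$ is compact and $r,e$ are continuous, so the region is the sum of the compact set $\conv\{(r(p),e(p))\colon p\in\mathcal{P}(D)\}$ and a closed quadrant.

\begin{remark}
Suppose that $p$ has $n$ entries $p_1$ and $D-n$ entries $p_2$. With $\eta(x)\triangleq-x\log x$,
\begin{align*}
r(p)&=n\,\eta(\bar{\alpha}p_1+\bar{\beta}/D)+(D-n)\,\eta(\bar{\alpha}p_2+\bar{\beta}/D)\\
&\quad-\eta(\bar{\alpha}+\bar{\beta}/D)-(D-1)\,\eta(\bar{\beta}/D),\\
e(p)&=n\min_s\pi_s(\alpha_sp_1+\beta_s/D)+\min_s\pi_s\gamma_s\\
&\quad+(D-n)\min_s\pi_s(\alpha_sp_2+\beta_s/D).
\end{align*}
Thus \eqref{eq:R1} is exactly the region $\mathfrak{R}_1$ of \cite[Eq.~(23)]{YJ}.
\end{remark}

\subsection{Results}
We begin with the main theorem.

\begin{theorem}[{\cite[Thm.~2]{YJ}}] \label{thm:unentangled}
For the IDE channels \eqref{eq:IDE}, the region achievable by unentangled protocols is
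\begin{align}
\mathfrak{R}_u^*=\mathfrak{R}_1(d,\alpha,\beta,\gamma).
\end{align}
\end{theorem}
\noindent Appendix~\ref{proof:unentangled} contains the proof. The idea of the converse is that the best detector in a slot divides the output space into at most three parts, namely the erasure and two decision regions. Its error depends only on the masses of these parts. The reference state spreads each mass evenly over its part, and this is where the two values in $\mathcal{P}(d)$ come from.

\begin{theorem}[{\cite[Thm.~3]{YJ}}] \label{thm:entangled}
For the IDE channels \eqref{eq:IDE}, entangled protocols satisfy
\begin{align}
\mathfrak{R}_e^*\supseteq\mathfrak{R}_1(d^2,\alpha,\beta,\gamma).
\end{align}
\end{theorem}
\noindent This is proved in Appendix~\ref{proof:entangled}.

The two intermediate theorems of \cite{YJ} are not used in these proofs. They can instead be read off afterwards, as the following observations record (see Appendix~\ref{proof:observations}).

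\begin{enumerate}[label={\bfseries O\arabic*:},wide=3pt,leftmargin=0em]
\item Let $\mathfrak{R}_2$ be defined as in \eqref{eq:R1}, but with all pmfs on $[D]$ allowed. Then $\mathfrak{R}_2=\mathfrak{R}_1$, which is \cite[Thm.~4]{YJ}.
\item For arbitrary channels $\mathcal{N}^{(1)},\mathcal{N}^{(2)}$, the region $\mathfrak{R}_u^*$ lies in the closed convex hull of the pairs satisfying
\begin{align}
R&\leq\frac1M\sum_{w\in[M]}{\sf D}\big(\mathcal{N}(\sigma_w)\Vert\mathcal{N}(\sigma)\big),\label{eq:general_rate}\\
P_{\sf e}&\geq\frac12\Big(1-\Vert\pi_1\mathcal{N}^{(1)}(\sigma)-\pi_2\mathcal{N}^{(2)}(\sigma)\Vert_1\Big)\label{eq:general_error}
\end{align}
for some $M$ and some input states $\sigma_1,\dots,\sigma_M$ with average $\sigma$. Here $\Vert\cdot\Vert_1$ is the trace norm, and the right side of \eqref{eq:general_rate} is the Holevo information. This is \cite[Thm.~1]{YJ} with a closure added. For general channels the closure cannot be dropped.
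\end{enumerate}

\section{JCID with unreliable entangled resource}
In the model of \cite[Sec.~III]{YJ}, common randomness remains noiseless, but the receiver's share of the entanglement does not. In each slot, that share, of any dimension $b$, passes independently through
\begin{align}
\mathcal{N}_B(\sigma)=\widetilde{\alpha}\sigma+\widetilde{\beta}I_b/b,
\end{align}
where $\widetilde{\alpha},\widetilde{\beta}\geq0$ have sum $1$. Let $\mathfrak{R}_{ue}^*$ be the resulting achievable region.

\subsection{Result}
Put $\ddot{\alpha}_s\triangleq\alpha_s\widetilde{\alpha}$ and $\ddot{\beta}_s\triangleq\alpha_s\widetilde{\beta}+\beta_s$ for $s\in\{1,2\}$.

\begin{theorem}[{\cite[Thm.~5]{YJ}}] \label{thm:unreliable}
For the IDE channels \eqref{eq:IDE} and the noise $\mathcal{N}_B$,
\begin{align}
\mathfrak{R}_{ue}^*\supseteq\conv\big(\mathfrak{R}_1(d^2,\ddot{\alpha},\ddot{\beta},\gamma)\cup\mathfrak{R}_u^*\big).
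\end{align}
\end{theorem}
\noindent Appendix~\ref{proof:entangled} proves this together with Theorem~\ref{thm:entangled}.

\section{Conclusion}
The unentangled JCID region of an IDE channel follows from one elementary bound on decoding, applied with a reference state chosen by the detection problem. That choice does the work of the reduction to a single slot and of the optimization over input states. The converse relies on the product structure in \eqref{eq:separable}, so it does not decide whether the entangled inner bounds are tight.

\appendices

\section{Proof of Theorem \ref{thm:unentangled}} \label{proof:unentangled}
Throughout this appendix $D=d$ and $\mathfrak{R}_1=\mathfrak{R}_1(d,\alpha,\beta,\gamma)$.

\subsection{Two lemmas}
\begin{lemma}[Decoding] \label{lem:decoding}
Let $\omega_1,\dots,\omega_M$ and $\tau$ be states with $\supp\omega_w\subseteq\supp\tau$ for all $w$. If a POVM $\{\Xi_w\}_{w\in[M]}$ has average error $\varepsilon=\frac1M\sum_w\Tr[\omega_w(I-\Xi_w)]$, then
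\begin{align}
(1-2\varepsilon)\log M-3\leq\frac1M\sum_{w\in[M]}{\sf D}(\omega_w\Vert\tau).
\end{align}
\end{lemma}

\begin{proof}
Let $\mu,\nu>0$. Since $\log x\leq x$, the quantity $\mu\log(M\nu/\mu)$ is at most $M\nu$, and also at most $\mu\log M+\nu$. Hence
\begin{align} \label{eq:scalar}
\mu\log(M\nu/\mu)\leq\nu+\min\{M\nu,\ \mu\log M\}.
\end{align}
Fix $w$. Take orthonormal eigenbases $\{\ket{u_i}\}$ of $\omega_w$ and $\{\ket{v_j}\}$ of $\tau$, with eigenvalues $\mu_i$ and $\nu_j$. As in \cite{NS}, split $c_{ij}\triangleq\langle u_i|v_j\rangle$ into $f_{ij}\triangleq\bra{u_i}\Xi_w\ket{v_j}$ and $g_{ij}\triangleq\bra{u_i}(I-\Xi_w)\ket{v_j}$. Then
\begin{align}
&\log M-{\sf D}(\omega_w\Vert\tau)=\sum_{i,j\colon\mu_i\nu_j>0}|c_{ij}|^2\mu_i\log\frac{M\nu_j}{\mu_i}\label{eq:expand}\\
&\leq1+\sum_{i,j}|c_{ij}|^2\min\{M\nu_j,\ \mu_i\log M\}\label{eq:use_scalar}\\
&\leq1+2M\sum_{i,j}\nu_j|f_{ij}|^2+2(\log M)\sum_{i,j}\mu_i|g_{ij}|^2\label{eq:use_split}\\
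&\leq1+2M\Tr[\tau\,\Xi_w]+2(\log M)\Tr[\omega_w(I-\Xi_w)].\label{eq:use_square}
\end{align}
Step \eqref{eq:expand} expands the traces; by the support condition, $c_{ij}=0$ whenever $\mu_i>0=\nu_j$. Step \eqref{eq:use_scalar} uses \eqref{eq:scalar} and $\sum_{i,j}|c_{ij}|^2\nu_j=1$. Step \eqref{eq:use_split} uses $|f+g|^2\leq2|f|^2+2|g|^2$. For Step \eqref{eq:use_square}, the two sums equal $\Tr[\tau\,\Xi_w^2]$ and $\Tr[\omega_w(I-\Xi_w)^2]$, and $E^2\leq E$ whenever $0\leq E\leq I$. Now average over $w$ and use $\sum_w\Tr[\tau\,\Xi_w]=1$.
\end{proof}

\begin{lemma}[Detection] \label{lem:detection}
For the IDE channels \eqref{eq:IDE} and any input state $\sigma$, there are $p\in\mathcal{P}(d)$ and a state $\tau$ with $\supp\mathcal{N}(\sigma)\subseteq\supp\tau$ such that
\begin{align}
-\Tr[\mathcal{N}(\sigma)\log\tau]={\sf H}(Kp),\label{eq:cross}
\end{align}
and such that every test $0\leq\Lambda\leq I$ satisfies
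\begin{align}
\pi_1\Tr[\Lambda\mathcal{N}^{(1)}(\sigma)]+\pi_2\Tr[(I-\Lambda)\mathcal{N}^{(2)}(\sigma)]\geq e(p).\label{eq:test}
\end{align}
\end{lemma}

\begin{proof}
Let $q$ be the pmf of eigenvalues of $\sigma$. In an eigenbasis of $\sigma$ extended by $\ket{0}$, the matrix $\mathcal{N}^{(s)}(\sigma)$ is diagonal with entries $K_sq$. Partition $[0:d]$ into the cells $\{0\}$,
\begin{align}
J\triangleq\{y\in[d]\colon\pi_1K_1q(y)\leq\pi_2K_2q(y)\},
\end{align}
and $[d]\setminus J$, omitting an empty cell. Obtain $p\in\mathcal{P}(d)$ by averaging $q$ over $J$ and over $[d]\setminus J$, and let $\tau$ be diagonal with entries $Kp$.

By \eqref{eq:classical}, on each cell $C$ the pmf $K_sp$ is constant and $K_sp(C)=K_sq(C)$. The same then holds for $K$, which gives the support condition and \eqref{eq:cross}. The diagonal entries of $\Lambda$ lie in $[0,1]$, so the left side of \eqref{eq:test} is at least
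\begin{align}
\sum_y\min_s\pi_sK_sq(y)=\sum_C\min_s\pi_sK_sq(C)=e(p).
\end{align}
The first equality holds because one $s$ attains the minimum throughout each cell. The second holds because $K_sp$ is constant on $C$ with mass $K_sq(C)$.
\end{proof}

\subsection{Converse proof for Theorem \ref{thm:unentangled}} \label{sec:converse}
Consider an unentangled protocol. Given $Z=z$ and $W=w$, the channel input is $\bigotimes_t\psi_{w,t}$, where $\psi_{w,t}=\mathcal{E}_t^{(w)}(\rho_{A_t\mid z})$. We may take every $\psi_{w,t}$ to be pure. To do so, write each as a finite mixture of pure states, draw one component independently for every pair $(w,t)$, and append the table of draws to $Z$. This changes no error probability, and $Z$ remains independent of $(W,S_1,\dots,S_T)$.

Condition on $Z=z$. The systems $B_t$ are now in fixed states, independent of everything else, so they can be regarded as part of the receiver's measurements. Thus $\hat{S}_t$ is the outcome of a test on the $t$th channel output. Given $S_t=s$, that output is in the state $\mathcal{N}^{(s)}(\sigma_t)$, where $\sigma_t\triangleq\frac1M\sum_w\psi_{w,t}$. Likewise, the instruments followed by the decoder form one POVM on the $T$ outputs. Given $W=w$, these are in the state $\omega_w\triangleq\bigotimes_t\mathcal{N}(\psi_{w,t})$. Let $\varepsilon_z$ be the average error of this POVM.

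Apply Lemma~\ref{lem:detection} to $\sigma_t$ to obtain $p_{t,z}\in\mathcal{P}(d)$ and $\tau_t$. Since $\mathcal{N}(\psi_{w,t})\leq M\mathcal{N}(\sigma_t)$, Lemma~\ref{lem:decoding} applies with $\tau=\bigotimes_t\tau_t$, and
\begin{align}
(1-2\varepsilon_z)\log M-3&\leq\sum_{t}\frac1M\sum_{w}{\sf D}\big(\mathcal{N}(\psi_{w,t})\Vert\tau_t\big)\label{eq:use_decoding}\\
&=\sum_{t}\big(-h_0-\Tr[\mathcal{N}(\sigma_t)\log\tau_t]\big)\label{eq:use_pure}\\
&=\sum_{t}r(p_{t,z}).\label{eq:use_cross}
\end{align}
Step \eqref{eq:use_decoding} writes the logarithm of each tensor product as a sum. Step \eqref{eq:use_pure} holds because a pure input produces the output eigenvalues listed in \eqref{eq:h0}. Step \eqref{eq:use_cross} is \eqref{eq:cross}.

Meanwhile, \eqref{eq:test} gives $P_{\sf d}\geq P_{\sf d}^t\geq\mathbb{E}[e(p_{t,Z})]$ for every $t$. Averaging over $Z$ and $t$, we find that every unentangled protocol satisfies
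\begin{align} \label{eq:finite}
\left(\frac{(1-2P_{\sf c})\log M-3}{T},\ P_{\sf d}\right)\in\mathfrak{R}_1.
\end{align}

Now let $(R,P_{\sf e})\in\mathfrak{R}_u^*$, let $k$ be a positive integer, and take a protocol satisfying \eqref{eq:achievable} with $\epsilon\leq1/(2k)$. Running $k$ independent copies preserves the rate and $P_{\sf d}$, uses at least $k$ slots, and has decoding error at most $k\epsilon$. By \eqref{eq:finite},
\begin{align}
\big((1-2k\epsilon)(R-\epsilon)-3/k,\ P_{\sf e}\big)\in\mathfrak{R}_1.
\end{align}
Let $\epsilon\to0$ and then $k\to\infty$. Since $\mathfrak{R}_1$ is closed, it contains $(R,P_{\sf e})$. \hfill\qed

\subsection{Achievability proof for Theorem \ref{thm:unentangled}} \label{sec:achievability}
Sending $\ket{x}$, $x\in[d]$, and measuring in the basis $\{\ket{y}\}_{y\in[0:d]}$ turns $\mathcal{N}^{(s)}$ into $K_s$. It suffices to achieve an arbitrary finite convex combination
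\begin{align} \label{eq:combination}
(\bar{r},\bar{e})=\sum_v\lambda_v\big(r(p_v),e(p_v)\big).
\end{align}
Fix $\delta>0$ and let $M=\lceil2^{T(\bar{r}-2\delta)}\rceil$. Draw $V_1,\dots,V_T$ i.i.d.\ from $\lambda$. Given these, draw $X_{w,t}\sim p_{V_t}$ independently for all $(w,t)$. Store $(V_t,X_{1,t},\dots,X_{M,t})$ classically in both $A_t$ and $B_t$, so that $\rho$ has the form \eqref{eq:separable}. In slot $t$ the transmitter sends $X_{W,t}$. The receiver observes $Y_t$ and keeps it together with $B_t$.

For detection, the receiver announces an $s$ that maximizes $\pi_sK_sp_{V_t}(Y_t)$. Given $V_t=v$ and $S_t=s$, the pmf of $Y_t$ is $K_sp_v$. Hence $P_{\sf d}^t=\bar{e}$ exactly, in every slot.

For decoding, the receiver outputs a $w$ that maximizes
\begin{align}
L_w\triangleq\prod_{t\in[T]}\frac{K(Y_t\mid X_{w,t})}{Kp_{V_t}(Y_t)},
\end{align}
where the denominators are positive with probability one. Condition on $W=w$. Then $\log L_w$ is a sum of $T$ i.i.d.\ terms of mean $\bar{r}$, whose law does not depend on $w$. For $w'\neq w$, given all the $V_t$ and $Y_t$, the symbols $X_{w',t}$ are still independent with pmfs $p_{V_t}$, so $\mathbb{E}[L_{w'}]=1$. Put $\Gamma=2^{T(\bar{r}-\delta)}$. An error requires that $L_w\leq\Gamma$, or that $L_{w'}\geq\Gamma$ for some $w'\neq w$. The weak law of large numbers and Markov's inequality therefore give
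\begin{align}
P_{\sf c}\leq o(1)+(M-1)/\Gamma\leq o(1)+2^{-T\delta}
\end{align}
as $T\to\infty$. The rate is at least $\bar{r}-2\delta$ and $\delta$ is arbitrary, so $(\bar{r},\bar{e})\in\mathfrak{R}_u^*$. \hfill\qed

\section{Proofs of Theorem \ref{thm:entangled} and Theorem \ref{thm:unreliable}} \label{proof:entangled}
Give each slot its own copy of $\ket{\phi}=d^{-1/2}\sum_{i\in[d]}\ket{i}\ket{i}$ and use superdense coding \cite{superdense}. Let $U_x$, $x\in[d^2]$, be the generalized Pauli unitaries, for which $\Tr[U_x^\dagger U_{x'}]=0$ when $x\neq x'$. The vectors $\ket{\phi_x}=(U_x\otimes I)\ket{\phi}$ then form an orthonormal basis, and both marginals of each are $I_d/d$.

To send $x$, the transmitter applies $U_x$ to its half. The noise $\mathcal{N}_B$ turns the pair into $\widetilde{\alpha}\ket{\phi_x}\!\bra{\phi_x}+\widetilde{\beta}I/d^2$, and $\mathcal{N}^{(s)}$ turns this into
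\begin{align}
\big(\ddot{\alpha}_s\ket{\phi_x}\!\bra{\phi_x}+\ddot{\beta}_sI/d^2\big)\oplus\big(\gamma_s\ket{0}\!\bra{0}\otimes I_d/d\big).
\end{align}
The receiver measures the first summand in the basis $\{\ket{\phi_y}\}$, and reports $y=0$ on the second. This realizes the classical IDE channel \eqref{eq:classical} with parameters $(d^2,\ddot{\alpha},\ddot{\beta},\gamma)$. Ignoring the pair and signaling as before realizes the one with parameters $(d,\alpha,\beta,\gamma)$.

In the code of Appendix~\ref{sec:achievability}, let the index $v$ specify one of these two channels as well as a pmf $p_v$ on its inputs. In slot $t$, read $K_s$ and $K$ as the channel selected by $V_t$. The slots remain i.i.d., and the analysis applies word for word. Hence every combination \eqref{eq:combination} is achievable, with each term evaluated for its own channel. Since $\mathfrak{R}_u^*=\mathfrak{R}_1(d,\alpha,\beta,\gamma)$ by Theorem~\ref{thm:unentangled}, this proves Theorem~\ref{thm:unreliable}. The case $\widetilde{\alpha}=1$ gives Theorem~\ref{thm:entangled}. \hfill\qed

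\section{Proofs of {\bf O1} and {\bf O2}} \label{proof:observations}
\subsection{Proof of {\bf O1}}
Appendix~\ref{sec:achievability} places no restriction on the pmfs $p_v$. For the IDE channels of input dimension $D$, it follows that $\mathfrak{R}_2\subseteq\mathfrak{R}_u^*=\mathfrak{R}_1\subseteq\mathfrak{R}_2$. \hfill\qed

\subsection{Proof of {\bf O2}}
Repeat Appendix~\ref{sec:converse} with $\tau_t=\mathcal{N}(\sigma_t)$. The $t$th term in \eqref{eq:use_decoding} is then the right side of \eqref{eq:general_rate} for the states $\psi_{w,t}$. With $\Delta=\pi_1\mathcal{N}^{(1)}(\sigma_t)-\pi_2\mathcal{N}^{(2)}(\sigma_t)$, a test $\Lambda$ has weighted error $\pi_2+\Tr[\Lambda\Delta]$. This is at least $\pi_2$ plus the sum of the negative eigenvalues of $\Delta$, which equals $\frac12(1-\Vert\Delta\Vert_1)$ as in \cite{helstrom}. The averaging and the limits are unchanged.

To see that the closure is needed, let both channels measure a qubit, obtaining a bit $X$, and output a bit $Y$ in which a $1$ is changed to $0$ with probability $1/3$. The capacity $C$ of this classical channel is attained only at the irrational value $\Pr(X=1)=(2/3+\sqrt{3})^{-1}$. For uniform $W$, the right side of \eqref{eq:general_rate} is the difference of mutual informations ${\sf I}(X;Y)-{\sf I}(X;Y\mid W)$. It could equal $C$ only if $X$ had that optimal law and were also a function of $W$, which would make the law rational. So $(C,1)$ is achievable but lies outside the convex hull. \hfill\qed

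\end{document}
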